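# The Price of Item Interactions in Offline Learning from Autoregressive Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative recommenders are fine-tuned on logged sessions, often with a single noisy reward per session. Population guarantees for exponential reward weighting charge a coverage cost that merely adds up over the steps of a session. We ask how many sessions are needed when every step is covered. A session consists of $T$ items from a catalog of size $K$. The logging policy may depend on the whole history, but gives each item probability at least $\varepsilon/K$ at each step. The mean reward is a sum of terms that each involve at most $k$ positions.

For fixed $K$, fixed $\varepsilon\le 1/2$ and large $T$, we prove that the minimax sample size for constant suboptimality is $\exp(\Theta(k\sqrt T))$, uniformly over $k\le\log T$. It is $\exp(k^{1-o(1)}\sqrt T)$ when $k\to\infty$ with $k=T^{o(1)}$. The upper bound holds for every $k$ and is attained by least squares without propensities, so interactions of order $o(\sqrt T)$ never require $\exp(\Omega(T))$ samples. Interactions of order $T/\log T$ already can. The proofs rest on an anti-concentration inequality for polynomials under adaptive sampling, and on hard instances built from feedback codes that run at many time scales at once.

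## 1 Introduction

A generative recommender builds a session one item at a time, and post-training tries to improve it from logged feedback. Chidambaram et al. (2026) analyze exponential reward-weighted fine-tuning (Exp-RSFT) for this task. Their suboptimality bound contains a coverage cost $\lambda\log(1/p^\star)$, where $\lambda$ is the temperature and $p^\star$ is the logging probability of the best trajectory. This cost is a sum over steps, which suggests that exploring at each step is enough to handle long sessions.

That bound concerns the exact tilt of the logging policy, so it does not say how much data is needed. Three features of the problem make this question difficult:

- **Session-level feedback.** Only one reward is observed per trajectory. Without structure in the reward, a learner must see the best trajectory to find it, which takes about $1/p^\star$ samples.
- **Item interactions.** The natural structure is not additive. Redundancy, diversity and complementarity couple items at distant positions.
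- **Logging with memory.** An autoregressive logging policy sees its own exploratory choices. Its later choices can cancel their effect on the reward.

We determine the sample complexity when all three are present. Assume that each item has probability at least $\varepsilon/K$ after every history, and that the reward has interactions of order at most $k$. For fixed $K$, fixed $\varepsilon\le1/2$ and large $T$, our results are as follows.

- **An upper bound for every order.** Least squares finds a near-optimal trajectory from $\exp(O(k\sqrt T))$ samples. Raising the order does not raise the power of $T$ in the exponent.
- **A matching lower bound.** For $k\le\log T$, every algorithm needs $\exp(\Omega(k\sqrt T))$ samples, even if it knows the logging policy. For each $\alpha\in(0,1)$, a lower bound $\exp(\Omega(k^{1-\alpha}\sqrt T))$ holds for $k$ up to a small power of $T$. If positions are instead logged independently, $T^{O(k)}$ samples suffice.
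- **Exponential hardness at sublinear order.** At order $T/\log T$, every algorithm needs $\exp(\Omega(T))$ samples. Under independent logging, every order $o(T)$ can be learned from $\exp(o(T))$ samples.

The additive case $k=1$ is only a starting point. The contribution is the treatment of interactions and the dependence on their order.

## 2 Related Literature

**Reward weighting.** Exp-RSFT belongs to the family of reward-weighted regression (Peters and Schaal 2007) and weighted imitation (Wang et al. 2018). We use the trajectory model of Chidambaram et al. (2026) and add finite samples, with fresh noise in each record. Our lower bounds apply to all algorithms. They do not contradict the population bounds of that paper.

**Slates and outcome supervision.** Swaminathan et al. (2017) study additive slate rewards. Their general guarantee depends on the inverse covariance of the logs. It is polynomial for well-explored product policies and for policies that sometimes randomize the entire slate. McInerney et al. (2020) allow interactions but observe a reward at each position. Jia, Rakhlin and Xie (2025) prove that trajectory-level rewards cost only a polynomial factor when rewards are sums of state–action terms and logging is Markov; see also Ren and Xie (2026). In our setting the state would have to be the whole prefix, which makes the state–action coverage coefficient exponential. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for evaluation under history-dependent logging in partially observed models. Our model has no hidden state.

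**Anti-concentration and feedback coding.** For $K=2$, our logging policies are the sources of Santha and Vazirani (1986). Standard anti-concentration theorems for polynomials assume log-concavity (Carbery and Wright 2001) or independence (Meka, Nguyen and Vu 2016), and do not cover these sources. Our hard instances borrow several classical ideas:

- the balancing coin of Efron (1971);
- the redundant expansions of Daubechies et al. (2006);
- successive refinement and error correction with feedback (Schalkwijk and Kailath 1966; Berlekamp 1964);
- the decoder of Reed (1954);
- the maximal dyadic intervals of Calderón and Zygmund (1952).

## 3 Background

### 3.1 Problem Setting

A context $s\sim d_0$ describes the user. A policy generates a trajectory $\tau=(a_1,\dots,a_T)\in\mathcal A^T$, where $|\mathcal A|=K\ge2$. The item $a_t$ may depend on $s_t=(s,a_1,\dots,a_{t-1})$.

The dataset consists of $n$ independent triples $(s,\tau,Y)$ collected by a logging policy $\pi_\beta$. The feedback $Y$ lies in $[0,1]$ and has conditional mean $R^*(s,\tau)$. The suboptimality of a policy is
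$$
\mathrm{SubOpt}(\pi)=\mathbb E_{s\sim d_0}\Big[\max_\tau R^*(s,\tau)-\mathbb E_{\tau\sim\pi(\cdot|s)}R^*(s,\tau)\Big].
$$

A function on $\mathcal A^T$ has **order at most $k$** if it is a sum of functions that each depend on at most $k$ positions. These positions need not be adjacent. Order 1 is the additive slate model, order 2 allows arbitrary pairwise effects, and order $T$ is no restriction. The order of a product is at most the sum of the orders of its factors. Throughout, $1\le k\le T$.

### 3.2 Least-Squares Policy Selection

Our upper bounds use a standard procedure that needs no propensities.

> **Algorithm 1: Least-squares policy selection**
>
> **Input:** the dataset and a class $\mathcal F$ of $[0,1]$-valued reward functions.
> 1. Choose $\hat R\in\mathcal F$ to minimize the sum of $(\hat R(s,\tau)-Y)^2$ over the dataset.
> 2. In context $s$, recommend a maximizer of $\hat R(s,\cdot)$.
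>
> **Output:** the resulting policy $\hat\pi$.

## 4 Theoretical Analysis

We first bound how much error a low-order function can hide from the logs. We then turn this bound into a learning guarantee and show that the guarantee is tight.

**Assumption 4.1 (Per-Step Exploration).** For some $\varepsilon\in(0,1]$, we have $\pi_\beta(a\mid s_t)\ge\varepsilon/K$ for every item $a$ and every history $s_t$.

Every $\varepsilon$-greedy policy satisfies this assumption. Write
$$
L=\log(K/\varepsilon),\qquad \ell=\log(1/\varepsilon).
$$
The largest possible value of $\log(1/p^\star)$ is then $TL$.

Let $n^\star(T,k)$ be the smallest sample size at which some algorithm guarantees expected suboptimality at most $1/100$. The guarantee must hold for every problem with a single context, a logging policy satisfying Assumption 4.1, and a mean reward of order at most $k$. The letters $c,C$ denote positive absolute constants.

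**Theorem 4.2 (Extrapolation from Autoregressive Logs).** *Fix a context and suppose that Assumption 4.1 holds. For every $f$ of order at most $k$ and every integer $m\ge1$,*
$$
\mathbb P_{\tau\sim\pi_\beta}\Big(|f(\tau)|\ge 3^{-(k+1)m}\|f\|_\infty\Big)\ \ge\ e^{-kL\lceil T/m\rceil}. \tag{1}
$$
*Consequently $\|f\|_\infty^2\le\Gamma\,\mathbb E_{\pi_\beta}f^2$, where*
$$
\log\Gamma=\min\big\{11k\sqrt{TL}+kL,\ TL\big\}.
$$

Inequality (1) balances two costs. Divide the trajectory into $m$ blocks. Favorable draws in just $k$ adaptively chosen blocks are enough to expose $f$, and shorter blocks make such draws more likely. On the other hand, each additional block gives the logging policy another chance to shrink $f$.

**Theorem 4.3 (Finite-Sample Suboptimality Bound).** *Suppose that Assumption 4.1 holds, that $\mathcal F$ is finite and contains $R^*$, and that each member of $\mathcal F$ has order at most $k$ in every context. With probability at least $1-\delta$, Algorithm 1 satisfies*
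$$
\mathrm{SubOpt}(\hat\pi)\le\sqrt{\frac{12\,\Gamma\log(|\mathcal F|/\delta)}{n}}.
$$
*Moreover, $\log n^\star(T,k)\le C\log\Gamma$.*

For fixed $K$ and $\varepsilon$, the bound on $n^\star$ is $\exp(o(T))$ whenever $k=o(\sqrt T)$. Exp-RSFT over an unrestricted policy class does not achieve this, because in a single context it only reweights logged trajectories. For example, let the reward be the fraction of positions holding one particular item, logged independently with probability $\varepsilon/K$. A logged trajectory has reward at least $3/4$ with probability at most $e^{-T/8}$. Exp-RSFT then needs $\exp(\Omega(T))$ samples at every temperature.

The next theorem shows that the factor $k$ in $\log\Gamma$ is necessary.

**Theorem 4.4 (Minimax Lower Bound).** *Let $T\ge C$ and $1/T\le\varepsilon\le1/2$. For all $K\ge2$ and $1\le k\le T$,*
$$
\log n^\star(T,k)\ \ge\ c\,\min\Big\{k\sqrt{T\ell},\ \sqrt{kT\ell\log T},\ T\ell\Big\}.
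$$
*The bound holds even if the learner knows the logging policy and knows that the reward is one of two given functions.*

Suppose in addition that $K$ is bounded by a fixed power of $1/\varepsilon$, which includes any fixed catalog. Then $L$ and $\ell$ are comparable, and Theorems 4.3 and 4.4 give
$$
\boxed{\ \log n^\star(T,k)=\Theta\big(k\sqrt{TL}\big)\qquad\text{for }1\le k\le\log T.\ }
$$
So the logarithm of the sample size is, up to constants, the interaction order times the square root of the worst-case coverage cost $\log(1/p^\star)$.

Multiplying $k$ additive hard instances on disjoint parts of the trajectory would give only the exponent $\sqrt{kT\ell}$. To reach $k\sqrt{T\ell}$, we multiply about $k$ factors of constant order that each use the whole trajectory. Each factor repairs isolated disturbances at its own time scale. It fails only if two disturbances first fall into a common interval at that scale. Hence $X$ disturbances defeat at most $X$ factors.

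There are only about $\log T$ time scales, but recursion extends the construction to much larger orders.

**Theorem 4.5 (Polynomially Large Orders).** *For each $\alpha\in(0,1)$ there are $c_\alpha,\gamma_\alpha,T_\alpha>0$ such that the following holds. If $T\ge T_\alpha$, $1/T\le\varepsilon\le1/2$, $K\ge2$ and $k\le T^{\gamma_\alpha}$, then*
$$
\log n^\star(T,k)\ \ge\ c_\alpha\,k^{1-\alpha}\sqrt{T\ell}.
$$

Both lower bounds depend on the memory of the logging policy. If positions are logged independently, expanding $f$ in a product orthonormal basis and applying Cauchy–Schwarz gives
$$
\|f\|_\infty^2\le\sum_{j\le k}\binom Tj(K/\varepsilon)^j\,\mathbb Ef^2\le\Big(\frac{eKT}{\varepsilon k}\Big)^k\mathbb Ef^2 .
$$
For fixed $K$ and $\varepsilon$, the proof of Theorem 4.3 then gives sample size $\exp(O(k\log(eT/k)))$. This is $\exp(o(T))$ for every $k=o(T)$. In contrast, for fixed $\varepsilon\le1/2$, Theorem 4.4 gives $\exp(\Omega(T))$ as soon as $k\ge T/\log T$.

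## 5 Conclusions and Limitations

Per-step exploration keeps the population coverage cost linear in the horizon, but it does not keep the sample size polynomial. For a fixed catalog, a fixed exploration rate $\varepsilon\le1/2$ and $k\le\log T$, the minimax sample size is $\exp(\Theta(k\sqrt T))$. Least squares attains this exponent, and knowing the propensities does not improve its order.

The results have several limitations. First, the bounds do not match when $k$ is a fixed power of $T$. The order at which $\exp(\Omega(T))$ samples first become necessary is located only between constant multiples of $\sqrt T$ and $T/\log T$. Second, the upper bound involves $L$ and the lower bounds involve $\ell$, which leaves a gap for very large catalogs. Third, the upper bound requires exploration of every item and a reward of exactly bounded order. It is also purely statistical, since maximizing the fitted reward can be computationally hard. Finally, the hard logging policies are specially designed, and the constants are not optimized. We report no experiments and make no claim that production logs are this difficult.

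## A Proofs

The absolute constants $c,C$ may change from line to line. We write $\asymp$ for equality up to absolute constant factors.

### A.1 Proof of Theorem 4.2

We prove (1) and deduce that $\|f\|_\infty^2\le\Gamma\,\mathbb Ef^2$. Assume $f\neq0$. Split the positions into $m$ consecutive blocks, possibly empty, of length at most $\lceil T/m\rceil$. Regard each block as one variable.

**Step 1 (weighted differences).** Let $g$ be a function of $r$ block variables. A difference in variable $j$ is an operator
$$
g\mapsto\tfrac12\big(g|_{x_j=x}-g|_{x_j=x'}\big).
$$
For $S\subseteq\{1,\dots,r\}$, let $\|g\|_S$ be the largest absolute value obtained by taking one difference in each variable of $S$ and fixing the other variables. Define
$$
\Phi_i(g)=\max_{|S|=i}\,3^{\sum_{j\in S}j}\,\|g\|_S,
$$
with $\Phi_i(g)=0$ for $i>r$. Then $\Phi_0(f)=\|f\|_\infty$, and $\Phi_i(f)=0$ for $i>k$.

Let $g_x$ be $g$ with its first variable fixed to $x$ and the remaining variables renumbered from 1. Renumbering divides the weight of a set of size $i$ by $3^i$, so
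$$
\Phi_i(g_x)\le3^{-i}\Phi_i(g). \tag{A1}
$$
For $v>0$, say that $g$ is *in state $(i,v)$* if $\Phi_i(g)\ge v\ge\Phi_{i+1}(g)$. Choosing $i$ to maximize $\Phi_i(f)$ puts $f$ in a state with $i\le k$ and $v\ge\|f\|_\infty$.

**Step 2 (one block).** Let $g$ be in state $(i,v)$ with $r\ge1$, and let $S$ attain $\Phi_i(g)$.

Suppose first that $1\notin S$. Changing the first variable changes any $S$-difference by at most $2\|g\|_{S\cup\{1\}}$. The weight of $S\cup\{1\}$ is three times the weight of $S$. Hence, for **every** $x$,
$$
\Phi_i(g_x)\ge3^{-i}\Big(\Phi_i(g)-\tfrac23\Phi_{i+1}(g)\Big)\ge3^{-i-1}v\ge\Phi_{i+1}(g_x),
$$
where the last inequality uses (A1). So $g_x$ is in state $(i,3^{-i-1}v)$.

Suppose instead that $1\in S$. A half-difference of two numbers is at most the larger of their absolute values. So for **some** $x$, a difference of $g_x$ in the variables $S\setminus\{1\}$ has absolute value at least $\|g\|_S$. Removing the element 1 and renumbering divides the weight by $3^i$. Thus
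$$
\Phi_{i-1}(g_x)\ge3^{-i}\Phi_i(g)\ge\Phi_i(g_x),
$$
and $g_x$ is in state $(i-1,3^{-i}\Phi_i(g))$. In this case we *prescribe* the value $x$ for the block.

**Step 3 (the whole trajectory).** Apply Step 2 successively along the trajectory. Each prescription lowers $i$ by one. Given the past, it is obeyed with probability at least $q=e^{-L\lceil T/m\rceil}$. By backward induction, all later prescriptions are obeyed with probability at least $q^i$ from a state with index $i$. So all prescriptions are obeyed with probability at least $q^k$.

On this event, each block divides $v$ by at most $3^{k+1}$. At the end no variables remain, so $\Phi_i\ge v>0$ forces $i=0$. Therefore $|f(\tau)|\ge3^{-(k+1)m}\|f\|_\infty$, which proves (1).

**Step 4 (choice of $m$).** Take $m=\lceil\sqrt{TL}\rceil$. Since $TL\ge\log2$, we have $m\le2.21\sqrt{TL}$. By (1),
$$
\log\frac{\|f\|_\infty^2}{\mathbb Ef^2}\le2(k+1)m\log3+kL\Big(\frac Tm+1\Big)\le11k\sqrt{TL}+kL.
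$$
The bound $TL$ holds because every trajectory has probability at least $e^{-TL}$. ∎

### A.2 Proof of Theorem 4.3

**Step 1 (regression).** Fix $g\in\mathcal F$, and put $h=g-R^*$ and $\xi=Y-R^*$. The excess squared loss on one record is $h^2-2h\xi$. Hoeffding's lemma and $|h|\le1$ give
$$
\mathbb E e^{-h^2+2h\xi}\le\mathbb Ee^{-h^2/2}\le e^{-\mathbb Eh^2/3}.
$$
By Markov's inequality, $g$ fits the data at least as well as $R^*$ with probability at most $e^{-n\mathbb Eh^2/3}$. A union bound shows that, with probability at least $1-\delta$,
$$
\mathbb E(\hat R-R^*)^2\le3\log(|\mathcal F|/\delta)/n .
$$

**Step 2 (extrapolation).** Apply Theorem 4.2 in each context, followed by Jensen's inequality:
$$
\mathrm{SubOpt}(\hat\pi)\le2\,\mathbb E_s\|(\hat R-R^*)(s,\cdot)\|_\infty\le2\sqrt{\Gamma\,\mathbb E(\hat R-R^*)^2}. \tag{A2}
$$
This proves the first claim.

**Step 3 (all rewards of order $k$).** In a single context, the functions of order at most $k$ form a space of dimension $d\le\min\{\binom Tk K^k,K^T\}\le\Gamma$. Its $[0,1]$-valued members have a $\gamma$-net $\mathcal F$ in the supremum norm with $|\mathcal F|\le(3/\gamma)^d$. Run Algorithm 1 on this net. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
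$$
\mathbb E(\hat R-R^*)^2\le\gamma^2+\sqrt{2\log(2|\mathcal F|/\delta)/n}.
$$
Take $\gamma^2=10^{-6}/\Gamma$, $\delta=1/200$ and $n=\lceil Cd\,\Gamma^2\log\Gamma\rceil$. By (A2), the expected suboptimality is below $1/100$. Since $\Gamma\ge2$, we have $\log n\le C\log\Gamma$. ∎

### A.3 Tools for the Lower Bounds

From now on $\varepsilon\le1/2$. Every logging policy below plays a *greedy item* with probability $1-\varepsilon$, and a uniformly random item otherwise. The greedy item is a deterministic function of the earlier items. Assumption 4.1 therefore holds.

**Lemma A.1 (Reduction).** *Let $\Lambda\ge3$. Suppose that such a logging policy and some $f\ne0$ of order at most $k$ satisfy*
$$
\mathbb P\big(|f|>e^{-\Lambda}\|f\|_\infty\big)\le e^{-\Lambda}.
$$
*Then $\log n^\star(T,k)\ge\Lambda-2$.*

*Proof.* Scale $f$ so that $\|f\|_\infty=1$. Then $\Delta:=\mathbb Ef^2\le2e^{-\Lambda}$, and $\max f-\min f\ge1/2$. Consider Bernoulli feedback with mean $\frac12+\frac f4$ or $\frac12-\frac f4$. For every policy, the two suboptimalities sum to $(\max f-\min f)/4\ge1/8$.

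The KL divergence between the two laws of one record is at most $4\Delta/3$. If $n\le3/(8\Delta)$, Pinsker's inequality bounds the total variation distance between the datasets by $1/2$. The two expected suboptimalities then sum to at least $1/16$, so one of them exceeds $1/100$. Hence $n^\star>3e^\Lambda/16$. ∎

The next lemma lets one block of items carry many signs, each readable by a function of low order.

**Lemma A.2 (Encoding).** *There is an absolute integer $C_*$ with the following property. Let $1\le r\le B$, $N\le\binom Br$ and $\rho=C_*r$, and let $W$ be a multiple of $\rho2^B$. There are functions $v_1,\dots,v_N:\mathcal A^W\to[-1,1]$ of order at most $\rho2^r$, and a sequence of greedy items for each $\omega\in\{\pm1\}^N$, such that*
$$
\omega_iv_i\ge1/4\quad\text{for all }i \tag{A3}
$$
*fails with probability at most $q=\exp(-c\ell W2^{-r})$. Condition (A3) always holds if all the greedy items are played. For $N=1$, the same conclusions hold for any $W$, with order 1 and $q=e^{-c\ell W}$.*

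*Proof.* Let $\chi$ equal $1$ on one item, $-1$ on another, and $0$ on the rest. To send a sign $\omega$, make the item with $\chi=\omega$ greedy for $\rho$ steps. The variables $(1-\omega\chi(a_t))/2$ are independent, lie in $[0,1]$, and have mean $\varepsilon/2$. The relative entropy bound of Hoeffding (1963) shows that the average of $\omega\chi(a_t)$ is below $1/4$ with probability at most
$$
\exp\big(-\rho\,\mathrm{kl}(3/8\,\|\,\varepsilon/2)\big)\le e^{-c_0\ell\rho},
$$
where $\mathrm{kl}$ is the binary relative entropy and $c_0>0$ is absolute. Averaging $\chi$ over the whole block proves the claim for $N=1$.

In general, index the signs by distinct $r$-subsets $I$ of $\{1,\dots,B\}$, and write $\omega_I=(-1)^{e_I}$. For $z\in\mathbb F_2^B$, let $p(z)=\sum_Ie_I\prod_{j\in I}z_j$. Send the symbols $(-1)^{p(z)}$, each for $\rho$ steps, and repeat this codeword to fill the block. Read each symbol as the sign of its sum of $\chi$ values, with ties read as $+1$.

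Within each codeword, the subcubes with free coordinates $I$ partition $\mathbb F_2^B$. The sum of $p$ over each of them is $e_I$, because every other monomial misses a coordinate of $I$. Let $v_I$ be the average, over all these subcubes, of the product of the $2^r$ symbols read on the subcube. This function has order at most $\rho2^r$.

If at most a fraction $\phi=2^{-r-2}$ of the symbols are misread, then at most a quarter of the subcubes are affected, and $\omega_Iv_I\ge1/2$ for every $I$. Symbols are misread independently. A larger fraction is therefore misread with probability at most $(e^{1-c_0\ell\rho}/\phi)^{\phi W/\rho}$. For large $C_*$, this is at most $e^{-c_0\ell\phi W/2}$. ∎

**Blocks and tracks.** We use $m$ consecutive blocks of length $W$, with an arbitrary fixed greedy item at any leftover positions. Each index $i\le N$ is a *track*, and $v_i$ is its *reading* in a block. The signs for a block are chosen from the earlier items. A block is *good* if (A3) holds and *bad* otherwise. The logging policy can tell from the earlier items which past blocks were good.

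Given the past, each block is bad with probability at most $q$. If $mq\le1$, the number $X$ of bad blocks therefore satisfies
$$
\mathbb P(X\ge x)\le(mq)^x\qquad(x>0). \tag{A4}
$$

**Steering.** A function $Z$ of the readings can be *steered with error $\eta$* under a condition on the bad blocks if the following holds. For every target $y\in[-1,1]$, some rule for choosing signs gives $|Z-y|\le\eta$ whenever the condition is met.

The target may depend on anything that precedes the blocks used by $Z$. If a construction requests a target outside $[-1,1]$, we use the target 0 instead. Rules that use disjoint tracks or disjoint blocks can run together. We need two basic constructions.

*Linear steering.* Let $v^{(0)},\dots,v^{(d-1)}\in[-1,1]$ be successive readings, and set
$$
Z=\tfrac12\sum_{j=0}^{d-1}\theta_0^{\,j}v^{(j)},\qquad\theta_0=15/16. \tag{A5}
$$
Always $|Z|\le8$. Choose each sign to be the sign of the current residual, which is $y$ minus the partial sum. Suppose that every reading times its chosen sign is at least $1/8$. A residual of size at most $\theta_0^{\,j}$ then becomes one of size at most $\max\{1/2,15/16\}\theta_0^{\,j}$. So $Z$ is steered with error $\theta_0^{\,d}$.

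*Chaining.* Suppose that $P_0,\dots,P_{U-1}$ use consecutive ranges of blocks, are bounded by $G$, and are each steered with error $\eta\le1/2$. Then $\sum_u\eta^uP_u$ is bounded by $2G$ and is steered with error $\eta^U$. To see this, give $P_u$ the current residual divided by $\eta^u$ as its target. Chaining does not increase the degree in the readings.

**Lemma A.3 (Many Time Scales).** *Group the blocks into consecutive units, each classified as good or bad when it ends. Let $G\ge1$ and $0<\theta<1$. Suppose that, for every $d$, any $d$ consecutive units carry a polynomial in the readings that has degree at most $D$, is bounded by $G$, and can be steered with error $\theta^d$ when all $d$ units are good.*

*Choose an integer $d_0$ with $(G+1)^2\theta^{d_0/2}\le1$, and let $w$ be a multiple of $3^bd_0$. Then $w$ units and $b$ disjoint copies of the tracks carry polynomials $F_1,\dots,F_b$ of degree at most $2D$, each bounded by $2(G+1)^3$. They can be steered toward any common target so that the number of indices with error above $\theta^{w/6}$ is at most the number of bad units.*

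*Proof.* **Step 1 (repairing one segment).** Take three consecutive segments of $d\ge d_0$ units, carrying $Z_1,Z_2,Z_3$. Call a segment bad if it contains a bad unit. Put
$$
P=Z_1+(G+1)Z_2Z_3,\qquad\text{so that}\quad|P|\le(G+1)^3.
$$
Steer $Z_1$ to the target $y$, and then proceed as follows.

- If the first segment was good, steer both $Z_2$ and $Z_3$ to 0.
- If it was bad, steer $Z_2$ to 1 and $Z_3$ to $y'=(y-Z_1)/(G+1)\in[-1,1]$.

Suppose that at most one segment is bad. In the first case, $|Z_1-y|\le\theta^d$ and $|Z_2Z_3|\le G\theta^d$. In the second case, $|Z_2Z_3-y'|\le(G+1)\theta^d$. Either way,
$$
|P-y|\le(G+1)^2\theta^d\le\theta^{d/2}.
$$

**Step 2 (one polynomial per scale).** For $i=1,\dots,b$, put $d=3^{i-1}d_0$. On the $i$th copy of the tracks, chain $w/(3d)$ copies of $P$ with $\eta=\theta^{d/2}$. This defines $F_i$. Its error is at most $\theta^{w/6}$ unless one of its triples contains two bad segments. In that case we say that scale $i$ fails.

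**Step 3 (counting failures).** For $0\le i\le b$, partition the units into consecutive intervals of length $3^id_0$. Let $X_i$ count the intervals that contain a bad unit. Then $X_0$ is at most the number of bad units, and $X_i\le X_{i-1}$. If scale $i$ fails, two intervals counted by $X_{i-1}$ merge, so $X_i<X_{i-1}$. Hence at most $X_0$ scales fail. ∎

### A.4 Proof of Theorem 4.4

In each of three ranges of $k$, we construct a function $f$ to which Lemma A.1 applies. The logging policy always steers the factors of $f$ to 0. To bound $\|f\|_\infty$ from below, we use the trajectory obtained by steering the factors to 1 and always playing the greedy item. Every block of that trajectory is good.

Let $D_1=2C_*$ be the bound on the order of a reading when $r=1$. Let $N_0=\lfloor(\log_3T)/10\rfloor$. In every case we will have $\ell W\ge c\sqrt T$, so $mq\le e^{-c\ell W}$ for large $T$.

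**Step 1 (bounded order: $k<2D_1$).** Use a single track of order 1, with $m=\lfloor\sqrt{T\ell}\rfloor$ and $W=\lfloor T/m\rfloor$. Let $f$ be the sum (A5) over all blocks. Then $\|f\|_\infty\ge1/2$, and $|f|\le\theta_0^m$ except with probability $mq$. Lemma A.1 applies with $\Lambda=c\sqrt{T\ell}$, which suffices because $k$ is bounded.

**Step 2 (intermediate order: $2D_1\le k\le\sqrt T$).** Set
$$
N=\min\{\lfloor k/(2D_1)\rfloor,N_0\},\qquad j=\lfloor k/(2D_1N)\rfloor .
$$
Then $N\asymp\min\{k,\log T\}$ and $Nj\asymp k$. Use Lemma A.2 with $r=1$ and $B=N$. Apply Lemma A.3 to (A5), with blocks as units, $G=8$, $\theta=\theta_0$ and $b=N$. Here $d_0$ is an absolute constant.

Let $m$ be the largest multiple of $3^Nd_0$ that is at most $\sqrt{T\ell/j}$. Let $W$ be the largest multiple of $C_*2^N$ that is at most $T/m$. We have $3^N\le T^{1/10}$, $\sqrt{T\ell/j}\ge T^{1/4}$ and $T/m\ge\sqrt{T/\log T}$. So rounding costs only constant factors:
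$$
m\asymp\sqrt{T\ell/j},\qquad \ell W\asymp\sqrt{jT\ell}.
$$

Take $w=m$ in Lemma A.3, and define
$$
f=\prod_{i=1}^NF_i^{\,j}.
$$
Its order is at most $2D_1Nj\le k$, and $\|f\|_\infty\ge2^{-Nj}$. If $X\le N/2$, at least half of the $F_i$ have absolute value at most $\theta_0^{m/6}$. All of them are bounded by $2\cdot9^3$. Therefore
$$
\frac{|f|}{\|f\|_\infty}\le\big(4\cdot9^3\,\theta_0^{m/12}\big)^{Nj}\le e^{-cNjm}.
$$
By (A4), $\mathbb P(X>N/2)\le e^{-cN\ell W}$. Both exponents are of order $N\sqrt{jT\ell}\asymp\sqrt{kNT\ell}$. Lemma A.1 applies with
$$
\Lambda=c\min\{k\sqrt{T\ell},\ \sqrt{kT\ell\log T}\}.
$$

**Step 3 (large order: $k>\sqrt T$).** Put $N=N_0$ and $k'=\min\{k,T\ell/N\}$, so that $k'>\sqrt T$. Let $M$ be the smallest power of two that is at least $\sqrt{NT\ell/k'}$. Then $M\ge N$.

Use $m=M2^N\le\sqrt T$ blocks, with the tracks and $W$ chosen as in Step 2. Set
$$
j=\lfloor k'/(D_1N2^N)\rfloor,\qquad J=jN2^N\asymp k'.
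$$

For $i=1,\dots,N$, partition the blocks into consecutive *level-$i$ intervals* of $2^i$ blocks. Track $i$ keeps one sign throughout each such interval, and we average its readings there. Call an interval *heavy* if more than a tenth of its blocks are bad. In an interval that is not heavy, the average times the chosen sign is at least $\frac9{10}\cdot\frac14-\frac1{10}=\frac18$.

Group the level-$i$ intervals into consecutive *runs* of $M$ intervals. On each run, form (A5) from the $M$ averages and raise it to the power $j2^i$. Let $f$ be the product over all runs of all levels. Counted with multiplicity, $f$ has $J$ factors. So its order is at most $D_1J\le k$, and $\|f\|_\infty\ge2^{-J}$.

Call a run *spoiled* if one of its $M$ intervals is heavy. Measure lengths in blocks. An unspoiled run of length $M2^i$ contributes a factor of absolute value at most $\theta_0^{\,jM2^i}$. The total length of all runs is $Nm$.

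Every heavy interval lies in a maximal heavy interval. The maximal ones are disjoint, so their total length is at most $10X$. For $i\le h$, a maximal heavy interval of level $h$ meets level-$i$ runs of total length $\max\{2^h,M2^i\}$. Summing over $i\le h$ gives at most $(N+2M)2^h\le3M2^h$. Hence the spoiled runs have total length at most $30MX$.

If $X\le N2^N/60$, this length is at most $Nm/2$. In that case
$$
\frac{|f|}{\|f\|_\infty}\le16^J\theta_0^{\,jNm/2}=\big(16\,\theta_0^{M/2}\big)^J\le e^{-cMk'} .
$$
By (A4), the opposite event has probability at most $e^{-c\ell WN2^N}\le e^{-c\ell NT/M}$. Both exponents are of order
$$
\sqrt{k'NT\ell}=\min\{\sqrt{kNT\ell},\ T\ell\}.
$$
Since $N\asymp\log T$, Lemma A.1 completes the proof. That lemma uses one logging policy and two rewards, which gives the last sentence of the theorem. ∎

### A.5 Proof of Theorem 4.5

We iterate Lemma A.3. Call a tuple $(m,H,u,D,N)$ *achievable* if, for every real $\nu\ge1$, there is a polynomial in the readings of at most $\nu N$ tracks on $m$ blocks such that:

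- its degree is at most $\nu D$, and its absolute value is at most $e^{\nu D}$;
- it can be steered with error $e^{-\nu u}$ when fewer than $H$ blocks are bad.

**Step 1 (base case).** Every $y\in[-1,1]$ is within $e^{-\nu}/2$ of a sum $\sum_{i=1}^{B'}2^{-i}\omega_i$, where $B'=\lceil1+\nu/\log2\rceil\le4\nu$.

Let $\psi(v)$ be the expected majority of an odd number of independent signs with mean $v$. This polynomial maps $[-1,1]$ into itself. By Hoeffding's inequality, degree at most $C_0\nu$ is enough to ensure $|\psi(v)-\omega|\le e^{-\nu}/2$ whenever $\omega v\ge1/4$. Here $C_0\ge1$ is absolute. The polynomial $\sum_i2^{-i}\psi(v_i)$ shows that $(1,1,1,C_0,4)$ is achievable.

Fix $d_0=\lceil10C_0\rceil$, a large multiple $b$ of 4, and $w=3^bd_0$. Steps 2 and 3 prove the following implication. If $(m,H,u,D,N)$ is achievable, with $u,D\ge1$ and $D\le C_0u$, then so is
$$
\big(2wm,\ \ bH/4,\ \ bwu/40,\ \ 12bD,\ \ bw^2N\big). \tag{A6}
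$$
For large $b$, the new tuple satisfies the same three inequalities.

Take $2w$ units of $m$ blocks each. Call a unit bad if it has at least $H$ bad blocks. If fewer than $bH/4$ blocks are bad, then fewer than $b/4$ units are bad. We assume this in the error estimates below.

**Step 2 (sending one bit accurately).** By chaining, the hypothesis of Lemma A.3 holds with $G=2e^{\nu D}$ and $\theta=e^{-\nu u}$. Our $d_0$ is admissible because $(G+1)^2\le e^{5\nu D}$. Apply the lemma on $w$ units, and define
$$
Q=\sum_{\substack{I\subseteq\{1,\dots,b\}\\|I|>b/2}}\ \prod_{i\in I}F_i\prod_{i\notin I}(1-F_i).
$$
Its degree is at most $2b\nu D$. Since $2(|F_i|+1)\le110e^{3\nu D}\le e^{8\nu D}$, we have $|Q|\le e^{8b\nu D}$.

Steer all the $F_i$ to a bit $z\in\{0,1\}$. If $z=0$, each term of $Q$ has at least $b/4$ factors of absolute value at most $\theta^{w/6}$. The sum of the displayed terms over all subsets $I$ is 1. So if $z=1$, the same holds for each term of $1-Q$. In both cases,
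$$
|Q-z|\le\exp(8b\nu D-b\nu uw/24). \tag{A7}
$$

**Step 3 (sending a real number).** On unit $j\le w$, place the polynomial $Z_j$ given by achievability with parameter $b\nu$. Its steering error on a good unit is $\eta=e^{-b\nu u}$.

Start with residual $x=y$ and counter $i=0$. In unit $j$, steer $Z_j$ to $x/\eta^i$. If the unit is good, mark the pair $(j,i)$, replace $x$ by $x-\eta^iZ_j$, and increase $i$ by one. If it is bad, change nothing. The inequality $|x|\le\eta^i$ is preserved, and at least $w/2$ of these units are good. Therefore
$$
\Big|y-\sum_{(j,i)\text{ marked}}\eta^iZ_j\Big|\le\eta^{w/2}.
$$

In the last $w$ units, use Step 2 on disjoint tracks to send $w^2$ bits, one for each pair $(j,i)$, stating whether that pair is marked. Call the resulting polynomials $Q_{j,i}$, and put
$$
Z=\sum_{j=1}^w\sum_{i=0}^{w-1}Q_{j,i}\,\eta^iZ_j .
$$
This polynomial has degree at most $3b\nu D$ and uses at most $bw^2\nu N$ tracks. For large $b$ we have $w^2\le e^{3b}$, so $|Z|\le e^{12b\nu D}$. By (A7) and $D\le C_0u$,
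$$
|Z-y|\le e^{-b\nu uw/2}+e^{b\nu u(12C_0-w/24)}\le e^{-b\nu uw/40},
$$
again for large $b$. This proves (A6).

**Step 4 (parameters).** After $h\ge1$ iterations, we obtain
$$
m_h=(2w)^h,\quad H_h=(b/4)^h,\quad \frac{u_h}{m_h}=(b/80)^h,\quad D_h=C_0(12b)^h,\quad N_h=4(bw^2)^h .
$$
Take $\nu=1$. Let $\kappa=4bw^2$, and use Lemma A.2 with $r=h$ and $B=\kappa h$. This provides enough tracks, since $\binom{\kappa h}h\ge\kappa^h\ge N_h$. As a function of the items, the resulting polynomial has order at most $D_hC_*h2^h\le(C_1b)^h$, where $C_1\ge1$ is absolute.

Given $\alpha$, choose $b$ so large that also $b/80\ge(C_1b)^{1-\alpha}$. If $k<C_1b$, the theorem follows from the case $k=1$ of Theorem 4.4. Otherwise, let $h$ be the largest integer with $(C_1b)^h\le k$.

Since $k\le T^{\gamma_\alpha}$, we have $h\le\gamma_\alpha\log T$. For small $\gamma_\alpha$ and large $T$, both $m_h$ and $C_*h2^{\kappa h}$ are at most $T^{1/10}$. We can therefore choose a multiple $m\asymp\sqrt{T\ell}$ of the first and a multiple $W\asymp\sqrt{T/\ell}$ of the second, with $mW\le T$.

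**Step 5 (conclusion).** Let $f$ be the chain of $m/m_h$ copies of this polynomial. Steering to 1 without exploration shows that $\|f\|_\infty\ge1/2$. Let the logging policy steer to 0. Then
$$
|f|\le\exp\big(-m(b/80)^h\big)\qquad\text{whenever }X<H_h .
$$
Since $\ell W2^{-h}\ge cT^{2/5}$, inequality (A4) gives
$$
\mathbb P(X\ge H_h)\le\exp\big(-c\ell W(b/8)^h\big).
$$
Lemma A.1 now applies with
$$
\Lambda=c\,(b/80)^h\sqrt{T\ell}\ \ge\ c\Big(\frac{k}{C_1b}\Big)^{1-\alpha}\sqrt{T\ell},
$$
which proves the theorem. ∎
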